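# How Many Propagations Do Persona Affinities Need? A Tight Round–Query Trade-off for Deterministic Pooling with Approximate Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

GPLR (Shi et al., SIGIR 2025) infers customer personas by propagating labels along random walks. Its subroutine RevAff gives a deterministic error guarantee using one propagation per persona. We ask how far this number can be reduced by propagating *pools* of personas together.

Suppose the graph is accessed only through propagations with a fixed relative error $\eta\in(0,1/2]$, and every affinity must be estimated within a factor of two plus $\epsilon$. With $\Theta(\epsilon^{-4})$ users and personas and $T\le\log\log(1/\epsilon)$ rounds of adaptivity, we prove that deterministic schemes need exactly
$$\tilde\Theta\big(\epsilon^{-1-1/(2^T-1)}\big)$$
propagations. Hence $(1+o(1))\log\log(1/\epsilon)$ rounds are necessary and sufficient to match the $\tilde O(1/\epsilon)$ propagations that random hashing achieves in one round. The lower bound allows arbitrary nonnegative pool weights and arbitrary decoding. It does not cover exact answers.

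As an application, for polynomially bounded parameters, we compute all affinities to absolute error $\epsilon$ in deterministic time almost linear in $|E|/\epsilon$ plus the number of labels, where $E$ is the set of purchases. This removes RevAff's quadratic dependence on the walk length.

## 1 Introduction

Personas such as *Bargain Hunter* describe customers in terms that people and language models can both use. Labeling every customer with a language model is expensive, so the GPLR framework of Shi et al. [1] labels a few prototype users and spreads their labels through the purchase graph. Its subroutine RevAff is invoked once per persona. The invocations together take $\tilde O(\hat\ell^2|E|/\epsilon)$ time for walk length $\hat\ell$ and error $\epsilon$.

For a large persona set, one propagation per persona looks wasteful, since each user has fewer than $1/\epsilon$ affinities above $\epsilon$. Propagation is linear, so we may merge personas into a pool and propagate the pool once. With random pools this is the Count-Min sketch [2, 3], and $\tilde O(1/\epsilon)$ propagations suffice. However, random pools give up RevAff's deterministic guarantee, while deterministic measurements fixed in advance face a barrier of $\epsilon^{-2}$ [4, 5].

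Adaptivity is the natural remedy. For one user, a first round can find $\tilde O(1/\epsilon)$ candidate personas [6], and a second can measure them individually. Here, though, all users share each propagation, and their candidate lists may together contain every persona. We determine what adaptivity achieves under this constraint.

Our contributions are as follows.

- We prove that deterministic $T$-round schemes need $\tilde\Omega(\epsilon^{-1-1/(2^T-1)})$ black-box propagations of fixed relative accuracy, for $T\le\log(1/\epsilon)$. The hard instances have $\Theta(\epsilon^{-4})$ personas and use GPLR's default $\hat\ell=1$ (Theorem 2).
- We give a deterministic scheme, PoolAff, that matches this bound up to $2^{O(T)}$ and logarithmic factors (Theorem 1).
- We use PoolAff to replace the factor $\hat\ell^2$ in RevAff's time by one subpolynomial in the graph size, for polynomially bounded parameters (Theorem 3).

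## 2 Problem Formulation

### 2.1 Preliminaries

**Purchase histories.** Let $G=(U,V,E)$ be a bipartite graph of users and items, with $N=|U|+|V|$ nodes, none isolated. Let $W$ be the transition matrix of the walk that moves from a user to a uniform purchased item and then to a uniform buyer of that item.

**Affinities.** Let $R$ be a set of $r$ personas. In the label matrix $L\in\mathbb R_{\ge0}^{U\times R}$, each prototype splits one unit among its personas, and all other rows are zero. Each column is then scaled by a de-bias coefficient of at most 1. These coefficients equal 1 when all personas are equally frequent. The affinity matrix of [1] is
$$\Psi=\Pi L,\qquad \Pi=\frac1{\hat\ell}\sum_{t=1}^{\hat\ell}W^t .$$
It is nonnegative, with row sums at most 1. We restrict it to the $n$ users whose affinities are wanted. In GPLR these are the unlabeled users.

**Notations.** Logarithms are base 2, vector inequalities are entrywise, and $\epsilon\le1/2$. Tildes hide polylogarithmic factors, and $\operatorname{nnz}$ counts nonzero entries.

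### 2.2 Persona Pooling

**Definition 1 ($\eta$-accurate propagation).** A *query* is a vector $z\in\mathbb R^R_{\ge0}$. Its *answer* is any vector $y$ with $\Psi z\le y\le(1+\eta)\Psi z$.

Thus a query propagates the single label vector $Lz$. Querying a set means querying its indicator vector. A *$T$-round scheme* submits $T$ batches of queries, each depending on earlier answers, and has no other access to the graph. It must be correct for all valid answers.

**Definition 2 ($\epsilon$-estimate).** A matrix $\hat\Psi$ is an *$\epsilon$-estimate* if $\Psi\le\hat\Psi\le2\Psi+\epsilon$ entrywise.

The multiplicative slack accommodates the relative error of the answers. An approximation with absolute error $\epsilon/2$, as in [1], becomes an $\epsilon$-estimate after adding $\epsilon/2$.

**Goal.** Determine the least number of queries with which a deterministic $T$-round scheme can return an $\epsilon$-estimate.

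## 3 Related Work

**Sketching.** Count-Min and the dyadic search used in Section 6 are due to Cormode and Muthukrishnan [2]. Sarlós et al. [3] applied Count-Min to personalized PageRank. Deterministic non-adaptive point queries need $\tilde\Theta(\epsilon^{-2})$ measurements, even with exact answers [4, 5], so the exponent for $T=1$ is known. To our knowledge, both sides of the trade-off are new for every $T\ge2$.

**Adaptivity.** Indyk, Price and Woodruff [7] study randomized adaptive recovery of one vector. Chakrabarti and Stoeckl [8] prove deterministic round trade-offs for finding a nonzero coordinate of one vector. Graia [9] deterministically recovers matrix products that are exactly sparse. Our difficulty comes from many vectors, each with its own dense tail, that share their measurements.

The exponent $1+1/(2^T-1)$ is familiar from finding a maximum by parallel comparisons, following Valiant [10]. Building a hash function through successive greedy choices appears, for example, in Chan and Lewenstein [11].

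**Random-walk computation.** RevAff builds on the reverse push of Lofgren and Goel [12], which has a randomized refinement [13]. For local PageRank with teleport probability $\alpha$, Zhou [14] gives a deterministic $\tilde O(1/(\sqrt\alpha\epsilon))$ algorithm. Li et al. [15] obtain $\epsilon^{-1-o(1)}$ expected work with idealized linear solves. Their method might provide another route to Theorem 3, which we regard as an application of the main trade-off.

## 4 Solution Framework

### 4.1 Main Idea

Querying a pool that contains persona $i$ overestimates $\Psi[u,i]$ by the affinity of $u$ to the rest of the pool. PoolAff reduces this excess by repeatedly splitting the pools. In each round it tries a short list of splitting rules and uses the answers to choose among them.

Reducing the excess by a factor $q$ takes $O(q)$ parts per pool and $\tilde O(q)$ candidate rules. Round $j$ therefore costs about $q_1\cdots q_{j-1}q_j^2$ queries. Equalizing these costs subject to $q_1\cdots q_T\approx1/\epsilon$ gives the exponent. One rule need not suit every user, so we maintain several partitions in parallel.

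> **Algorithm 1: PoolAff**
>
> **Input:** a set $K$ of user–persona pairs, and integers $q_1,\dots,q_T\ge2$.
>
> 1. Create $b=\lceil2^T\ln(2|K|)\rceil$ partitions of $R$, each with one cell. Every pair is *alive* in every partition.
> 2. For $j=1,\dots,T$:
>    - Set $\mathcal G\leftarrow\mathrm{HashList}(q_j)$.
>    - For every partition and every $g\in\mathcal G$, query all cells obtained by splitting that partition by the value of $g$.
>    - For each partition in turn, choose $g$ by Select and keep that split. Pairs that do not favor $g$ cease to be alive in this partition.
> 3. For each $(u,i)\in K$, return the smallest answer at $u$ among the $b$ final cells containing $i$.

### 4.2 Subroutine Descriptions

**HashList.** Given $q$, this returns $O(q\log(qr))$ maps $R\to\{1,\dots,64q\}$. Any two distinct personas collide under at most a $1/(4q)$ fraction of them. The maps are the coordinates of a Porat–Rothschild code [16].

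**Select.** Fix a partition. For a pair $(u,i)$, rank the maps $g$ by the answer at $u$ for the new cell containing $i$, breaking ties arbitrarily. The pair *favors* the $\lceil|\mathcal G|/2\rceil$ maps with the smallest answers. Following the method of conditional expectations, Select picks the map that minimizes the resulting value of
$$\Gamma=\sum_{(u,i)\in K}\ \prod_{a=1}^b\Big(1-2^{-t_a}\,\mathbf 1[(u,i)\text{ is alive in partition }a]\Big),$$
where $t_a$ is the number of splits that partition $a$ has yet to undergo.

All proofs are in Appendix A.

**Theorem 1.** *Let $T\ge1$ and $0\le\eta\le1/2$, and let $\Psi$ be any nonnegative $n\times r$ matrix with row sums at most 1. For suitable $q_1,\dots,q_T$, PoolAff makes*
$$2^{O(T)}\,\epsilon^{-1-1/(2^T-1)}\log^2(nr/\epsilon)$$
*$\eta$-accurate queries in $T$ rounds and returns $\hat\Psi$ with $\Psi\le\hat\Psi\le(1+2\eta)\Psi+\epsilon$.*

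## 5 Limits of Persona Pooling

### 5.1 Lower Bound

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $0<\eta\le1$ and $1\le T\le\log(1/\epsilon)$. Let $n=r$ be the power of two in $[\epsilon^{-4},2\epsilon^{-4})$. Every deterministic $T$-round scheme that returns an $\epsilon$-estimate from $\eta$-accurate propagations makes at least*
$$\frac{c\,\eta^3}{T^2\log^4(1/\epsilon)}\;\epsilon^{-1-1/(2^T-1)}$$
*queries in the worst case. This holds even if $\hat\ell=1$, each prototype has one persona, and the scheme knows the labels.*

For fixed $\eta\in(0,1/2]$ and these $n,r$, the two theorems give the following optimal counts, up to polylogarithmic factors.

| Rounds | 1 | 2 | 3 | 4 | $\lceil\log\log(1/\epsilon)\rceil$ |
|---|---|---|---|---|---|
| Propagations | $\epsilon^{-2}$ | $\epsilon^{-4/3}$ | $\epsilon^{-8/7}$ | $\epsilon^{-16/15}$ | $\epsilon^{-1}$ |

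By Theorem 2, a budget of $\tilde O(1/\epsilon)$ queries forces $2^T=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$. So $(1+o(1))\log\log(1/\epsilon)$ rounds are necessary and sufficient for that budget.

### 5.2 Main Idea

An adversary pairs user $i$ with persona $i$ and starts from uniform affinities. In each round it adds mass in a way that earlier pools barely register. It wins if, for some $i$, every pool containing persona $i$ is heavy for user $i$. The relative error can then hide a large change in $\Psi[i,i]$.

The obstacle is that a scheme need not refine its pools as PoolAff does. It may bound the mass of a new pool by covering it with old pools, none of which contains $i$. Lemma 3 handles this. If the rows of a symmetric relation have cheap covers, then any set containing many related pairs also contains many pairs that share an old pool. The adversary can place mass on the latter pairs before it sees the new pools.

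## 6 User-Persona Affinity Computation

When the graph is available, a deterministic Laplacian solver [17] answers a query to high absolute accuracy. Combining it with PoolAff and dyadic search gives the guarantee of RevAff.

**Theorem 3.** *Suppose $\hat\ell$, $1/\epsilon$ and $r$ are at most $N^{O(1)}$, and every persona has a prototype. A deterministic algorithm computes a sparse matrix $\hat\Psi$ with $|\hat\Psi[u,i]-\Psi[u,i]|\le\epsilon$ for all users and personas, using*
$$\big(|E|/\epsilon+\operatorname{nnz}(L)\big)N^{o(1)}$$
*arithmetic operations.*

**Tightness.** Let all users buy a single common item. Make every user a prototype with one persona, with all $r$ personas equally frequent. Every affinity then equals $1/r$. For $r=\lfloor1/(2\epsilon)\rfloor$, any algorithm that lists its nonzero estimates must list $\Omega(|E|/\epsilon)$ of them.

For $r=\lfloor\hat\ell/\epsilon\rfloor$, the value $1/r$ exceeds RevAff's threshold $\epsilon/(2\hat\ell)$. For each persona, its largest-first rule finishes each hop before starting the next, and every hop after the first traverses all edges. RevAff therefore takes $\Omega(\hat\ell^2|E|/\epsilon)$ time, so its factor $\hat\ell^2$ is not an artifact of the analysis.

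## 7 Conclusion

We determined how many propagations of fixed relative accuracy a deterministic scheme needs, from one round up to the point where it matches random hashing. The results concern persona sets much larger than $1/\epsilon$. For the few dozen personas in the experiments of [1], one propagation per persona is already cheap. Theorem 2 weakens as $\eta\to0$, and we leave open whether the same trade-off holds for exact answers when $T\ge2$.

## A Proof of Theorems

### A.1 Proof of Theorem 1

**Construction of HashList.** Porat and Rothschild [16, Theorem 3] prove the following. Let $v$ be a prime power and $\mathrm{Ent}_v$ the $v$-ary entropy function. If $\theta<1-1/v$ and $\kappa\le(1-\mathrm{Ent}_v(\theta))m$, then a linear code over $\mathbb F_v$ of length $m$, dimension $\kappa$ and relative distance $\theta$ can be built deterministically in $O(mv^\kappa)$ time.

Take $v$ to be the power of two in $[32q,64q)$, with $\theta=1-8/v$ and $\kappa=\lceil\log_v r\rceil$. Since $1-\mathrm{Ent}_v(\theta)\ge(8\ln8-7)/(v\ln v)$, length $O(q\log(qr))$ suffices. Assign distinct codewords to the personas. Two codewords agree in at most a fraction $8/v\le1/(4q)$ of the coordinates.

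The next lemma also allows absolute error in the answers, which Theorem 3 needs.

**Lemma 1.** *Suppose $\eta\le1/2$, $q_1\cdots q_T\ge2/\epsilon$, and all answers satisfy $\Psi z\le y\le(1+\eta)\Psi z+\epsilon/4$. Then PoolAff returns $\Psi\le\hat\Psi\le(1+2\eta)\Psi+\epsilon$ on every pair of $K$.*

*Proof.* Initially $\Gamma=|K|(1-2^{-T})^b\le1/2$. A split of partition $a$ doubles $2^{-t_a}$, and each pair favors at least half of the maps. So the average of the new $\Gamma$ over all $g$ is at most the old $\Gamma$, and Select never increases it. At the end, $\Gamma$ counts the pairs that are alive in no partition. Hence there are none.

Fix $(u,i)\in K$ and a partition in which it stays alive, and let $x=\Psi[u,i]$. Let $o_j$ be the affinity of $u$ to the other personas in the cell of $i$ after round $j$. Write the answer for that cell as $x+e_j$. Then $o_0\le1$ and $0\le o_j\le e_j$.

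Averaged over $g$, the excess after a split is at most $o_{j-1}/(4q_j)$. By Markov's inequality, at least half of the maps give excess at most $o_{j-1}/(2q_j)$. Every favored map therefore has answer at most $(1+\eta)(x+o_{j-1}/(2q_j))+\epsilon/4$. This gives
$$e_j\le o_{j-1}/q_j+\eta x+\epsilon/4 .$$
Since each $q_j\ge2$, iterating yields $e_T\le\epsilon/2+2(\eta x+\epsilon/4)=2\eta x+\epsilon$. Finally, every cell containing $i$ has answer at least $x$. ∎

Let $K$ contain all pairs and set $q_j=\lceil(2/\epsilon)^{2^{T-j}/(2^T-1)}\rceil$. The exponents sum to 1, so Lemma 1 applies. Round $j$ makes $O(b\,64^jq_1\cdots q_{j-1}q_j^2\log(q_jr))$ queries, and
$$q_1\cdots q_{j-1}q_j^2\le2^{j+1}(2/\epsilon)^{2^T/(2^T-1)} .$$
Summing over $j$ proves Theorem 1. ∎

### A.2 Proof of Theorem 2

**Notation.** Identify both the unlabeled users and the personas with $\Omega=\{1,\dots,r\}$, carrying the uniform probability measure $\mu$. For $X:\Omega^2\to\mathbb R_{\ge0}$, write
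$$X_i(z)=\frac1r\sum_lX(i,l)z_l,\qquad X_i(B)=X_i(\mathbf 1_B),\qquad X[C]=\frac1{r^2}\sum_{i,l\in C}X(i,l).$$
We identify a relation $F\subseteq\Omega^2$ with its indicator function. Its row at $i$ is the set $F_i=\{l:(i,l)\in F\}$, and the *degree* of $i$ is $\mu(F_i)$.

**From queries to pools.** Scale each nonzero query so that $\max_l z_l=1$. Its *pools* are $B_a=\{l:z_l\ge2^{-a}\}$ for $0\le a<\log r$, together with $B_{\log r}=\Omega$. The vector $\tilde z=\sum_a2^{-a}\mathbf 1_{B_a}$ satisfies
$$z\le2\tilde z,\qquad \tilde z\le2z+1/r. \tag{1}$$
Let $\mathcal B_j$ consist of $\Omega$ and all pools from the first $j$ rounds.

**Parameters.** Suppose the scheme always makes at most $Q$ queries. We may assume $1\le Q\le\epsilon^{-2}$. Put
$$M=Q(1+\log r),\qquad S=\lceil4\log(1/\epsilon)\rceil,\qquad H=4STM,\qquad \xi=\frac{\eta}{32T}.$$
There are at most $M$ pools. For small $\epsilon$ we have $H\le\epsilon^{-3}$, so $(1/H,1]$ contains at most $S$ terms of any halving sequence. Call the powers of two in this interval *scales*.

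Define
$$s_j=\frac{2^j-1}{2^{j+1}-1},\qquad \rho_j(d)=\frac{\xi}{8Sd}\Big(\frac dH\Big)^{s_j}\quad(1/H\le d\le H).$$
Then $0\le s_j<1/2$, $\ s_j(3-2s_{j-1})=1$ and $2\rho_j(d)\le\xi H$. Also,
$$p\,\rho_j(Hp^2)=\frac{\xi}{8SH}\,p^{2s_j-1}\qquad(1/H<p\le1). \tag{2}$$

A *$j$-increment* is a function $\Delta:\Omega^2\to[0,\xi H]$ with $\Delta_i(B)\le\xi\mu(B)$ for all $i\in\Omega$ and $B\in\mathcal B_j$. The $j$-increments form a convex set containing 0.

**The adversary.** Start from $X^0\equiv1$ and $\Omega_0=\Omega$. After seeing the queries of round $j$, the adversary adds a $(j-1)$-increment to $X^{j-1}$ to obtain $X^j$. It answers each query $z$ of that round by
$$y_u=\tfrac14(1+\eta/2)\,X^j_u(z). \tag{3}$$

It also *discards* at most $S+1$ sets per round, each of measure at most $M/H$. Let $\Omega_j$ be the set of points that remain. The total discarded measure is at most $T(S+1)M/H\le1/2$, so $\Omega_T\neq\emptyset$.

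For $j<T$ the adversary maintains the following invariant.

> **(I$_j$)** For every $d\in[1/H,H]$ and every symmetric $F\subseteq\Omega_j^2$ with degrees at most $d$, there is a $j$-increment $\Delta$ such that
> $$(X^j+\Delta)[C]\ge\rho_j(d)\,F[C]\quad\text{for all }C\subseteq\Omega_j .$$

Invariant (I$_0$) holds with $\Delta=\rho_0(d)\mathbf 1_F$.

**Lemma 2.** *If $1\le j<T$ and (I$_{j-1}$) holds, the adversary can play round $j$ so that (I$_j$) holds.*

The proof uses the following covering inequality.

**Lemma 3.** *Let $F$ be a symmetric relation, each of whose rows is covered by pools of $\mathcal B_j$ of total measure at most $m$. For $C\subseteq\Omega$, let $\omega(i)$ be the maximum of $\mu(B\cap C)/\mu(B)$ over pools $B\in\mathcal B_j$ with $i\in B$ and $\mu(B)\le m$, or 0 if there is no such pool. Then $F[C]\le m\int_C\omega\,d\mu$.*

*Proof.* Fix $i$ and a pool $B$ in its cover that meets $C$. On $B\cap C$ we have $\omega\ge\mu(B\cap C)/\mu(B)>0$, so $\int_{B\cap C}\omega^{-1}d\mu\le\mu(B)$. Summing over the cover gives $\int_{F_i\cap C}\omega^{-1}d\mu\le m$.

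By symmetry, $\omega$ is positive at both ends of every pair in $F\cap C^2$. The AM–GM inequality and symmetry now give
$$F[C]\le\iint_{F\cap C^2}\frac12\Big(\frac{\omega(i)}{\omega(l)}+\frac{\omega(l)}{\omega(i)}\Big)=\iint_{F\cap C^2}\frac{\omega(i)}{\omega(l)}\le m\int_C\omega\,d\mu .\qquad∎$$

*Proof of Lemma 2.* **Placing mass.** For each scale $p$, let $G_p$ be the union of the squares $B^2$ over pools $B\in\mathcal B_j$ with $p/2<\mu(B)\le p$. Its average degree is at most $Mp^2$. For each $p$, discard the points of $G_p$-degree above $Hp^2$. Also discard the union of the pools of measure at most $1/H$. Each discarded set has measure at most $M/H$.

Apply (I$_{j-1}$) to $G_p\cap\Omega_j^2$ with $d=Hp^2$, obtaining $\Delta^p$. Set $X^j=X^{j-1}+\frac1S\sum_p\Delta^p$. The added term is a $(j-1)$-increment, and $X^j\ge\frac1S\sum_p(X^{j-1}+\Delta^p)$. Hence
$$X^j[C]\ge\frac1S\sum_p\rho_{j-1}(Hp^2)\,G_p[C]\qquad(C\subseteq\Omega_j). \tag{4}$$

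**Splitting a relation.** Let $F$ and $d$ be as in (I$_j$). Put
$$\rho=\rho_j(d),\qquad m=\frac{2\rho d}{\xi}=\frac1{4S}\Big(\frac dH\Big)^{s_j}.$$
For each $i$, start with $F'_i=F_i$. While some $B\in\mathcal B_j$ has $2\rho\,\mu(F'_i\cap B)>\xi\mu(B)$, remove $B$ from $F'_i$. On termination, $\Delta=2\rho\mathbf 1_{F'}$ is a $j$-increment.

Each removal deletes measure more than $\xi\mu(B)/(2\rho)$, and $\mu(F_i)\le d$. So the pools removed from any one row have total measure at most $m$.

Let $F''$ consist of the pairs $(i,l)\in F$ for which neither $(i,l)$ nor $(l,i)$ lies in $F'$. This relation satisfies the hypotheses of Lemma 3, and
$$\rho F[C]\le2\rho F'[C]+\rho F''[C]=\Delta[C]+\rho F''[C].$$
It remains to show that $\rho F''[C]\le X^j[C]$ for $C\subseteq\Omega_j$.

**The covered pairs.** For $i\in C$, a pool attaining $\omega(i)$ has measure in $(1/H,m]$. Its measure thus lies in $(p/2,p]$ for some scale $p<2m$, and $\omega(i)\le\frac2p\mu((G_p)_i\cap C)$. Lemma 3 gives
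$$\rho F''[C]\le\sum_{p<2m}\frac{2m\rho}{p}\,G_p[C]. \tag{5}$$

Write $s=s_{j-1}$. Since $s_j(3-2s)=1$ and $3-2s\ge2$, we have $m^{3-2s}\le d/(16S^2H)$. For $p<2m$, equation (2) and $-1\le2s-1<0$ give
$$\frac pS\,\rho_{j-1}(Hp^2)\ \ge\ \frac{\xi\,m^{2s-1}}{16S^2H}\ \ge\ \frac{\xi m^2}{d}\ =\ 2m\rho .$$
So each term of (5) is at most the corresponding term of (4). ∎

For the last round, define
$$w=\Big(\frac{\xi}{16S^2H}\Big)^{1-2^{-T}} .$$

**Lemma 4.** *Given (I$_{T-1}$), the adversary can play round $T$ so that $X^T_i(B)\ge w$ whenever $i\in\Omega_T$ and $i\in B\in\mathcal B_T$.*

*Proof.* Pools with $\mu(B)>w$ satisfy the claim because $X^T\ge1$. For every other pool, set $C_B=B\cap\Omega_{T-1}$. We run one stage for each $\alpha=w,w/2,w/4,\dots$ that exceeds $1/H$, maintaining $\mu(C_B)\le\alpha$ at the start of stage $\alpha$.

In stage $\alpha$, the relation $\bigcup_BC_B^2$ has average degree at most $M\alpha^2$. Discard its points of degree above $H\alpha^2$, and delete them from every $C_B$. Apply (I$_{T-1}$) to the resulting relation $\bigcup_BC_B^2$ with $d=H\alpha^2$, obtaining $\Delta^\alpha$.

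Let $\rho=\rho_{T-1}(H\alpha^2)$. Since $2-2s_{T-1}=1/(1-2^{-T})$, equation (2) gives
$$\alpha\rho\ge\frac{\xi}{8SH}\,w^{2s_{T-1}-1}=2Sw .$$
Now keep in $C_B$ only the points $i$ with $(X^{T-1}+\Delta^\alpha)_i(B)<Sw$. The remaining set $C\subseteq B$ satisfies
$$\rho\,\mu(C)^2\le(X^{T-1}+\Delta^\alpha)[C]\le Sw\,\mu(C).$$
Hence $\mu(C)\le\alpha/2$, as the next stage requires.

After at most $S$ stages, every $C_B$ has measure at most $1/H$. Discard their union, and set $X^T=X^{T-1}+\frac1S\sum_\alpha\Delta^\alpha$. A point $i\in B$ that was never discarded left $C_B$ at some stage $\alpha$ with $(X^{T-1}+\Delta^\alpha)_i(B)\ge Sw$. Therefore $X^T_i(B)\ge w$. ∎

**Two indistinguishable matrices.** Fix $i\in\Omega_T$. Let $Y=X^T$, and obtain $Y'$ by adding $r\eta w/64$ to the entry $Y(i,i)$. For $B\in\mathcal B_j$ and any row $u$, the increments after round $j$ add at most
$$T\xi\mu(B)\le\tfrac\eta{32}X^j_u(B).$$
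The extra mass in $Y'$ matters only when $u=i\in B$. By Lemma 4 it is then at most $\frac\eta{64}X_i^T(B)\le\frac\eta{32}X_i^j(B)$.

So both $Z\in\{Y,Y'\}$ satisfy $Z\ge X^j\ge1$ and $(Z-X^j)_u(B)\le\frac\eta{16}X^j_u(B)$. Taking $j=0$ shows that $Z_u(\Omega)\le2$.

Let $z$ be a query of round $j$. Since $X^j_u(z)\ge1/r$ and $X^j_u(\Omega)\le2$, inequality (1) gives $X^j_u(\tilde z)\le4X^j_u(z)$. Thus $(Z-X^j)_u(z)\le2\cdot\frac{\eta}{16}X^j_u(\tilde z)\le\frac\eta2X^j_u(z)$, that is,
$$X^j_u(z)\le Z_u(z)\le(1+\eta/2)\,X^j_u(z). \tag{6}$$

**Realization by purchases.** Create one prototype for each persona, labeled with that persona alone. All de-bias coefficients are then 1. Let $h=\lceil4/\eta\rceil$.

Each unlabeled user $u$ buys $2hr$ items that no other unlabeled user buys. For each $l$, prototype $l$ also buys $\lfloor hZ(u,l)\rfloor$ of these items, with different prototypes buying different items. This is possible because $Z_u(\Omega)\le2$. For $\hat\ell=1$,
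$$\Psi_Z[u,l]=\frac{\lfloor hZ(u,l)\rfloor}{4hr}\in\Big[(1-\tfrac\eta4)\frac{Z(u,l)}{4r},\ \frac{Z(u,l)}{4r}\Big].$$
By (6) and $(1+\eta)(1-\eta/4)\ge1+\eta/2$, the answers (3) are $\eta$-accurate for both graphs. The scheme's output must therefore be an $\epsilon$-estimate for both.

In the first graph, $\Psi_Y[i,i]\le(1+T\xi H)/(4r)\le\epsilon/2$, so $\hat\Psi[i,i]\le2\epsilon$. In the second, $\hat\Psi[i,i]\ge\Psi_{Y'}[i,i]\ge\eta w/512$. Hence $w\le1024\epsilon/\eta$. Substituting the definition of $w$,
$$\frac{2048\,S^3T^2(1+\log r)}{\eta}\,Q=\frac{16S^2H}{\xi}\ge\Big(\frac{\eta}{1024\,\epsilon}\Big)^{\frac{2^T}{2^T-1}}\ge\Big(\frac\eta{1024}\Big)^2\epsilon^{-1-\frac1{2^T-1}} .$$
Both $S$ and $\log r$ are $O(\log(1/\epsilon))$, which proves Theorem 2. ∎

### A.3 Proof of Theorem 3

We use the deterministic solver of [17, Corollary 6.9]. It solves a Laplacian system with $m$ edges and polynomially bounded weights to relative energy-norm error $\gamma$ in $m^{1+o(1)}\log(1/\gamma)$ time. Reducing long walks to a few linear solves follows the approach of [18].

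**Lemma 5.** *For $\hat\ell\le N^{O(1)}$ and $f\in[0,1]^U$, the vector $\Pi f$ can be computed deterministically to any inverse-polynomial entrywise error in $|E|N^{o(1)}$ operations.*

*Proof.* Let $A$ be the user–item incidence matrix, and let $D_U,D_V$ be the degree matrices. Since $D_UW=AD_V^{-1}A^\top$, the matrix $W$ is self-adjoint in the degree-weighted inner product, with spectrum in $[0,1]$. The associated norm is within a factor $\sqrt{|E|}$ of the maximum norm.

The sums $\Sigma_t=W+\dots+W^t$ obey $\Sigma_{2t}=\Sigma_t+W^t\Sigma_t$ and $\Sigma_{t+1}=W(I+\Sigma_t)$. It therefore suffices to apply $O(\log\hat\ell)$ powers $W^t$, each with error $O(\gamma)$ for an inverse-polynomial $\gamma$.

Fix $t$. Put $h=\lceil7\ln(1/\gamma)\rceil$, $\sigma=t/h$ and $J=I-(I+\sigma(I-W))^{-1}$. Then $Jf=f-x_U$, where
$$\begin{pmatrix}(1+1/\sigma)D_U&-A\\-A^\top&D_V\end{pmatrix}\begin{pmatrix}x_U\\x_V\end{pmatrix}=\begin{pmatrix}D_Uf/\sigma\\0\end{pmatrix}.$$
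This is a Laplacian system with one extra grounded node and $O(|E|)$ edges.

An eigenvalue $\lambda$ of $W$ corresponds to an eigenvalue $x\in[0,1)$ of $J$, with
$$\lambda^t=\phi(x):=\Big(1-\frac{hx}{t(1-x)}\Big)^t .$$
On the complex disc $|x|\le1/2$ we have $|\phi|\le e^h$. By Cauchy's estimates, the Taylor polynomial $\phi_0$ of degree $2h$ is within $e^h4^{-h}\le\gamma$ of $\phi$ on $[0,1/4]$. It is bounded by $2(4e)^h$ on $[0,1]$. For eigenvalues with $x\ge1/8$, we have $\lambda^t\le e^{-hx/(1-x)}\le\gamma$.

Let $\chi(x)=\Pr[\mathrm{Bin}(D,x)\le3D/16]$, a polynomial of degree at most $D$. By Hoeffding's inequality, it is within $e^{-D/128}$ of 1 on $[0,1/8]$ and of 0 on $[1/4,1]$. Choose $D=O(h)$ with $2(4e)^he^{-D/128}\le\gamma$. Considering the three intervals separately gives $|\chi(x)\phi_0(x)-\lambda^t|\le3\gamma$ on the spectrum.

The polynomial $\chi\phi_0$ has degree $O(\log N)$ and coefficients of size $N^{O(1)}$, and $\|J\|\le1$. So $O(\log N)$ solves of inverse-polynomial accuracy suffice to apply it. ∎

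Arrange the personas as the leaves of a complete binary tree, padding with zero columns. Merging the columns below each node of a level gives a nonnegative matrix with row sums at most 1.

We descend level by level, with each user initially retaining the root. At each level, let $K$ pair every user with the children of its retained nodes. Run PoolAff on the merged matrix with
$$T=\big\lceil\sqrt{\log(4/\epsilon)}\,\big\rceil,\qquad q_1=\dots=q_T=2^T .$$
Answer the queries by Lemma 5 with error $\epsilon/16$, and add $\epsilon/16$ to every entry. Lemma 1, applied with $\eta=0$ and accuracy $\epsilon/2$, yields overestimates with error at most $\epsilon/2$.

A user retains a node if its estimate exceeds $\epsilon$. Retained nodes have true mass above $\epsilon/2$, so $|K|=O(|U|/\epsilon)$ at every level. Dropped nodes have true mass at most $\epsilon$. We therefore output the estimates at retained leaves and zero elsewhere.

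Since $2^{O(T)}=N^{o(1)}$, the $O(\log N)$ levels examine $N^{o(1)}$ candidate partitions in total, each with at most $N^{o(1)}/\epsilon$ cells. For one partition, a single pass over $L$ forms all pooled label vectors, and each cell costs one call to Lemma 5. HashList takes $rN^{o(1)}\le\operatorname{nnz}(L)N^{o(1)}$ operations. Select takes $|K|N^{o(1)}$ operations, because each term of $\Gamma$ has $O(bT)=N^{o(1)}$ bits. As $|U|\le|E|$, the total is $(|E|/\epsilon+\operatorname{nnz}(L))N^{o(1)}$. ∎
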